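\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\nO}{n_{\mathsf{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalization Bounds under Heavy Tails and Outliers:\\ the Exact Price of Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

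\begin{document}
\maketitle

\begin{abstract}
The Median-of-Means (MoM) estimates the mean of a square integrable variable from $n$ observations,
$\nO$ of which are arbitrary, with error $\sqrt{(\log(1/\delta)+\nO)/n}$ at confidence $1-\delta$.
For learning with convex losses, the same bound holds in every dimension if the outliers follow Huber's model.
We show that with arbitrary outliers no algorithm achieves it, and we determine what replaces it.
When the Lipschitz constant of the loss has a finite second moment, the optimal bound on the excess risk in dimension $d$ is,
up to universal constants,
\[
\sqrt{\frac{\log(1/\delta)+A\,\nO}{n}},\qquad
A=\min\Big\{\frac1\delta,\ \Big(\frac{n}{\nO}\Big)^{1/3},\ \Big(1\vee\frac{d}{\nO}\Big)^{1/5}\Big\}.
\]
In high dimension, a single outlier thus brings back the $\delta^{-1/2}$ dependence of Chebyshev's inequality,
until the rate has degraded from $n^{-1/2}$ to $n^{-1/3}$.
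We obtain the optimal bound for moments of every order $q>1$, and for pairwise losses.
It is attained in polynomial time by an algorithm that outputs a random candidate from the better half of a list,
where MoM would output the median one.
\end{abstract}

\section{Introduction}

Large datasets depart from the textbook setting in two ways. Their distribution may have heavy tails,
and some observations may not come from that distribution at all.
A central finding of modern robust statistics is that, for mean estimation, both difficulties can be handled at once, and their costs add.
In particular, the analysis of \citet{lsc21} shows that if a moderate fraction $\eps=\nO/n$ of the sample is arbitrary,
and the rest has unit variance, the Median-of-Means (MoM) has error of order
\begin{equation}\label{eq:mom}
\sqrt{\frac{\log(1/\delta)+\nO}{n}}
\end{equation}
with probability $1-\delta$.

The purpose of such estimates is to learn.
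\citet{lsc21} derive generalization bounds from them, including one for a gradient method under Lipschitz and convexity conditions.
These bounds give up two things: the loss must be bounded on the inliers, and a term $\sqrt{\mathrm{VC}\log(n)/n}$ appears,
which is vacuous for large models.
Without outliers, neither restriction is needed for convex losses.
This paper asks whether \eqref{eq:mom} holds for convex learning with heavy tails and outliers together, and if not, what does.

Let $\W$ be the Euclidean unit ball of $\R^d$.
A \emph{loss} is a function $\ell\colon\R^d\times\mathcal Z\to\R$, given with a function $L\colon\mathcal Z\to\R_+$,
such that each $\ell(\cdot,z)$ is convex and $L(z)$-Lipschitz. We normalize it by $\ell(0,z)=0$.
The risk is $\mathcal R(w)=\E_P[\ell(w,Z)]$, and the excess risk is $\Ex(w)=\mathcal R(w)-\min_\W\mathcal R$.
Other radii and scales follow by homogeneity.

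\begin{assumption}\label{hyp:moment}
For a given $q\in(1,\infty)$, it holds $\E_P[L(Z)^q]\le1$. We set $\kappa=1-1/q$.
\end{assumption}

\begin{assumption}\label{hyp:out}
There are i.i.d.\ draws $Z_1^\circ,\dots,Z_n^\circ$ from $P$ such that, up to reordering,
the sample $\mathcal S_n=\{Z_1,\dots,Z_n\}$ satisfies $Z_i=Z_i^\circ$ for all but at most $\nO$ indices.
The remaining points, called outliers, may depend on $P$ and on the $Z_i^\circ$, but not on the random bits of the learner.
We set $\eps=\nO/n$.
\end{assumption}

\begin{remark}
Assumption~\ref{hyp:out} contains the model of \citet{lsc21}, in which $\nO$ arbitrary points are added to $n-\nO$ i.i.d.\ inliers.
Our lower bounds hold in that smaller model: the positions open to outliers are always chosen independently of the inliers.
\end{remark}

We study the minimax quantile of the excess risk \citep[see][]{ma24}.
Let $\Q=\Q(n,d,\nO,\delta,q)$ be the infimum of the numbers $x$ such that, for every loss,
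some possibly randomized estimator $\hat w\in\W$ satisfies $\Pb\{\Ex(\hat w)>x\}\le\delta$ whenever
Assumptions~\ref{hyp:moment} and~\ref{hyp:out} hold.
We determine $\Q$ up to universal constants, as a function of all five parameters.
For $q=2$, it is given by \eqref{eq:mom} with each outlier counted $A$ times, where $A$ is the factor displayed in the abstract.
The factor $1/\delta$ in $A$ means that the usual way of boosting confidence, with $\log(1/\delta)$ blocks and a robust aggregation step,
cannot work here, whatever the aggregation step.

Section~\ref{sec:rates} states the minimax rates and the lower bound behind them.
Section~\ref{sec:algo} presents the algorithm and the guarantees for pairwise learning.
All proofs are in the Appendix.
Throughout, $t=\log(1/\delta)$, the letters $c,C$ denote positive universal constants,
and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. None of them depends on $q$.

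\medskip
\noindent\textbf{Related Works.}
For linear losses our problem is mean estimation, and \eqref{eq:mom} holds in every dimension \citep{minsker15,dkp20,lm21}.
Without outliers, dimension-free confidence bounds for heavy-tailed convex learning come from robust aggregation or clipped gradient methods
\citep{hsu16,nazin19,zhang26}.
With outliers, the guarantees we know of pay for a complexity of the class \citep{lecue20,lsc21} or for the dimension
\citep{sever19,prasad20,gao25}.
The closest result is that of \citet{gao25}, who obtain $\widetilde O(\sqrt\eps+\sqrt{d\log(1/\delta)/n})$ under Assumption~\ref{hyp:out}.
They only bound directional second moments of the gradients, and their dependence on $\eps$, $d$ and $n$ is optimal in that larger model.
It gives no information under Assumption~\ref{hyp:moment} when $d\ge n$.

Adaptive and oblivious outliers are equivalent if the sample may be enlarged by a factor that depends on the size of the domain \citep{blanc25}.
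They have been separated for mean testing \citep{canonne23} and for distribution learning \citep{lechner25},
and \citet{larsen26} study how adaptive insertions affect classifiers that do not rely on uniform convergence.

Our proofs use several earlier ideas.
The lower bound combines the failure of uniform convergence for convex losses \citep{ssss10,feldman16}
with a tracing argument from differential privacy \citep{bun14,dwork15b}.
The upper bound uses the regularized Gibbs measure and its Wasserstein stability \citep{gopi22},
the principle that a holdout set remains valid for queries that carry little information about it \citep{dwork15a},
and the use of nonnegative Bregman divergences by \citet{carmon23}.

\section{Minimax Confidence Bounds in the Presence of Outliers}\label{sec:rates}

We begin with the finite variance case, which is the usual setting for MoM.

\subsection{Confidence Bounds under Finite Variance}

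\begin{theorem}\label{thm:two}
Let $q=2$. For all $d\ge1$, $1\le\nO\le n$ and $\delta\in(0,1/20]$, it holds
\[
\Q\asymp 1\wedge\sqrt{\frac{\log(1/\delta)+A\,\nO}{n}},\qquad
A=\min\Big\{\frac1\delta,\ \Big(\frac{n}{\nO}\Big)^{1/3},\ \Big(1\vee\frac{d}{\nO}\Big)^{1/5}\Big\}.
\]
\end{theorem}

This is a special case of Theorem~\ref{thm:all} below. We first discuss its consequences.

\medskip
\noindent\textbf{One outlier.}
Take $\nO=1$ and $d\ge n^{5/3}$.
Then $\Q\asymp1/\sqrt{n\delta}$ for $\delta\ge n^{-1/3}$, and $\Q\asymp n^{-1/3}$ for $\exp(-n^{1/3})\le\delta\le n^{-1/3}$.
The sub-Gaussian rate $\sqrt{\log(1/\delta)/n}$ returns only below that range.
The effect is already polynomial when $d=n$, where the rate at $\delta=1/n$ is $n^{-2/5}$.

\medskip
\noindent\textbf{Rate bound.}
\citet{lsc21} consider $\nO\asymp n^{\alpha}$ outliers, with $\alpha<1$, and obtain the rate $n^{-(1-\alpha)/2}$ for the mean.
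For convex learning at confidence $1-1/n$, the optimal dimension-free rate is $n^{-(1-\alpha)/3}$.
At the other end, \eqref{eq:mom} holds at every confidence level as soon as $d\lesssim\nO$.

\medskip
\noindent\textbf{Comparison with Huber's model.}
Suppose that the sample is i.i.d.\ from a mixture $(1-\eps)P+\eps P'$, and set to zero the losses with $L>\eps^{-1/q}$.
Under the mixture, the new Lipschitz constants have $q$-th moment at most $2$,
and the new risk differs from $\mathcal R$ by a $3\eps^\kappa$-Lipschitz function.
Theorem~\ref{thm:upper} below, applied without outliers, then gives \eqref{eq:mom} for $q=2$, in every dimension.
The factor $A$ is therefore entirely due to the dependence of the outliers on the inliers.

\subsection{Confidence Bounds under Moments of Arbitrary Order}

The general rate involves two nondecreasing functions on $[0,1]$:
\[
\Psi(r)=r\min\Big\{1,\frac{dr^2}{n}\Big\}^{\kappa},\qquad
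r_\delta(u)=\begin{cases}
u&\text{if }u>\delta,\\
u\,(u/\delta)^{1/(q-2)}&\text{if }u\le\delta\text{ and }q>2,\\
0&\text{if }u\le\delta\text{ and }q\le2.
\end{cases}
\]
They have the following meaning.
A learner that aims at accuracy $(\eps/u)^\kappa$ can be moved by the outliers over a distance $r_\delta(u)$, with probability $\delta$.
A move of length $r$ can raise the risk by $\Psi(r)$ without being visible on the sample.

\begin{theorem}\label{thm:all}
There is a universal $\delta_0>0$ such that, for all $q>1$, $d\ge1$, $1\le\nO\le n$ and $\delta\in(0,\delta_0]$, it holds
\[
\Q\asymp1\wedge\bigg[\Big(\frac{\log(1/\delta)}{n}\Big)^{\kappa\wedge\frac12}+\Lambda\bigg],\qquad
\Lambda=\inf_{0<u\le1}\Big\{\Big(\frac\eps u\Big)^\kappa+\Psi\big(r_\delta(u)\big)\Big\}.
\]
For $q\le2$, this holds for all $\delta\in(0,1/20]$.
Moreover, $\Lambda$ is of the order of $\eps^\kappa$ plus the smallest of the applicable entries of Table~\ref{tab}.
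\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}\toprule
& dimension-free & dimension-dependent\\\midrule
all $q>1$ & $\eps^{\frac{q-1}{2q-1}}$ & $\eps^\kappa\,(d/\nO)^{\frac{\kappa^2}{1+3\kappa}}$\\[6pt]
$q>2$ & $\sqrt\eps\;\delta^{-\frac1{2q-2}}$ & $\eps^\kappa\,(d/\nO)^{\frac{q-2}{4q}}\,\delta^{-\frac{3q-2}{4q(q-1)}}$\\[6pt]
$q\le2$ & $(\eps/\delta)^\kappa$ & \\\bottomrule
\end{tabular}
\caption{The regimes of $\Lambda$.}\label{tab}
\end{table}

The proof is in Appendix~\ref{apx:rates}.
No finite moment removes the polynomial dependence on $1/\delta$: its exponent vanishes only as $q\to\infty$.
This dependence requires heavy tails and adaptive outliers together.

\subsection{The Lower Bound}

The lower bounds follow from a conflict between accuracy on clean samples and reliability on contaminated ones.

\begin{proposition}\label{prop:lower}
Let $1\le\nO\le n$, $k\in\mathbb N$ and $\rho\in(0,1]$. Set $C_0=10^6$, $a=k\rho^2$ and $\tau=1/(640k\rho)$.
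Suppose that $a\ge C_0$, $k\eps\le4$ and $d\tau^2\ge12\log a$.
Then there is a loss for which every estimator $\hat w$ satisfies one of the following, for some $P$ obeying Assumption~\ref{hyp:moment}.
\begin{enumerate}
\item[(i)] Without outliers, $\Ex(\hat w)>\rho\,(k\eps)^\kappa/640$ with probability larger than $1/10$.
\item[(ii)] With at most $\nO$ outliers, $\Ex(\hat w)\ge\Psi(\tau)/640$ with probability larger than $1/(C_0a)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{apx:lower}. Here is the idea for $q=2$, $\nO=1$, $\rho=1$ and large $d$.
About $k$ observations are \emph{signals}: linear losses of slope $\sqrt{n/k}$, each a noisy copy of the same unknown direction.
Ignoring them costs $\sqrt{k/n}$.
Most other informative observations are \emph{tests}, each of which penalizes a random half of a long hidden list of directions.
A few directions of the list are missed by all the tests in the sample.
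The outlier is one more signal, whose noise is a missed direction.
Since the learner has never seen that direction, the outlier has exactly the law of a true signal.

An output that uses the signals must have correlations with their noises that sum to a constant.
If it spreads them evenly, fresh tests charge it $1/k$.
If it relies on one signal, it picks the outlier with probability $1/k$.
Taking $k$ of order $\min\{1/\delta,n^{1/3}\}$ gives the rate of Theorem~\ref{thm:two}.

\medskip
\noindent\textbf{Unknown $\eps$.}
Since (i) only involves clean samples, Proposition~\ref{prop:lower} also rules out adaptation to the number of outliers,
even between $0$ and $1$.

\begin{corollary}\label{cor:adapt}
Let $q=2$. For every $b\ge1$ there is $c_b>0$ such that, for all $d\ge n\ge1/c_b$, some loss has the following property.
Any estimator with $\E[\Ex(\hat w)]\le b/\sqrt n$ on clean samples, for all $P$ obeying Assumption~\ref{hyp:moment},
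has $\Ex(\hat w)\ge c_b$ with probability at least $c_b$, for some such $P$ and a single outlier.
\end{corollary}

Indeed, take $\nO=1$, $\rho=1$ and $k=\lceil(6400\,b)^2\rceil$.
Markov's inequality excludes (i), and $\Psi(\tau)\ge\tau^2$ when $d\ge n$.

\section{An Optimal Algorithm and Guarantees for Pairwise Learning}\label{sec:algo}

Fix a target accuracy $\lambda$. For a convex Lipschitz function $U$, define the Gibbs measure
\[
\gamma[U](\mathrm dw)\ \propto\ \exp\Big(-\frac d\lambda\,U(w)-\frac d2\,|w|^2\Big)\,\one\{w\in\W\}\,\mathrm dw .
\]
We write $\nu f=\int f\,\mathrm d\nu$. Set
\[
M=\lambda^{-1/(q-1)},\qquad u=\eps M^q,\qquad r=r_\delta(u),\qquad T=Mr/u,
\]
with $T=M$ if $\nO=0$. Losses with $L>M$ are discarded, and the others are split into light and heavy ones:
\[
f^{\mathrm{lo}}_z=\ell(\cdot,z)\one\{L(z)\le T\},\qquad
f^{\mathrm{hi}}_z=\ell(\cdot,z)\one\{T<L(z)\le M\},\qquad
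f_z=f_z^{\mathrm{lo}}+f_z^{\mathrm{hi}}.
\]
Let $\hat F=\frac1n\sum_{i\le n}f_{Z_i}$ be the truncated empirical risk.

\begin{algo}[Better-Half Selection]\label{alg}
Let $K=2\lceil8\log(1/\delta)\rceil$.
\begin{enumerate}
\item Build $K$ independent candidates as follows.
Draw a uniform subset $J$ of $\{1,\dots,n\}$ of size $\lfloor n/4\rfloor$.
If $T<M$, draw independently a uniform subset $\Bl$ of size $B=\lceil\delta/(16\eps)\rceil$.
Otherwise let $\Bl=\emptyset$ and omit the second sum below. The candidate is
\[
\nu=\gamma\Big[\frac1{|J|}\sum_{i\in J}f^{\mathrm{lo}}_{Z_i}+\frac1B\sum_{i\in\Bl}f^{\mathrm{hi}}_{Z_i}\Big].
\]
\item Keep the $K/2$ candidates with the smallest scores $\nu\hat F$.
\item Pick one of them uniformly at random, and return its mean $\hat w$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{hyp:moment} and~\ref{hyp:out} hold, that $\delta\le1/20$, and that
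\[
\max\big\{(t/n)^{\kappa\wedge\frac12},\ \eps^\kappa\big\}\le\lambda\le1/16.
\]
Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\Ex(\hat w)\le C\Big[\lambda+\Psi\big(r_\delta(\eps\lambda^{-1/\kappa})\big)\Big].
\]
This remains true if the scores and the mean are only computed within $\lambda$, with failure probability $\delta/4$.
\end{theorem}

The proof is in Appendix~\ref{apx:upper}.

\medskip
\noindent\textbf{Why not the median.}
Outliers can influence the score of a contaminated candidate, hence also whether it is the median.
Under Step~3, no candidate is chosen with probability above $2/K$, whatever the scores.
A failure that has probability $\delta$ for one candidate thus has probability at most $2\delta$ for the output.
Meanwhile, the score of the output is no worse than the median score.

\medskip
\noindent\textbf{The two thresholds.}
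Heavy losses are read only on a block so small that it is free of outliers with probability $1-\delta/8$.
Light outliers are let in, but they move the candidate by only $O(r)$ in Wasserstein distance, and by $O(dr^2)$ in relative entropy.
Lemma~\ref{lem:holdout} shows that the unused observations then still validate the candidate, up to $\lambda+\Psi(r)$.

\medskip
\noindent\textbf{Computation.}
The algorithm needs $q$, $\delta$, a bound on $\nO$, the constants $L(Z_i)$, and evaluations of the losses.
Each candidate is log-concave on the ball, and $M$, $1/\lambda$ and $t$ are at most $n$.
Log-concave sampling \citep{lovasz07} and Monte Carlo averaging thus give the required accuracy in time polynomial in $n$ and $d$.

\medskip
We now turn to pairwise problems such as ranking and metric learning, which motivate \citet{lsc21}.
The loss $\ell(\cdot,z,z')$ is convex and $L(z,z')$-Lipschitz, the risk is $\E[\ell(w,Z,Z')]$ for an independent copy $Z'$ of $Z$,
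and Assumption~\ref{hyp:moment} becomes $\E[L(Z,Z')^q]\le1$.

\begin{corollary}
For $n\ge2$, Theorems~\ref{thm:two} and~\ref{thm:all} also hold for pairwise losses.
\end{corollary}

For the upper bound, match the sample at random into $\lfloor n/2\rfloor$ disjoint pairs, of which at most $\nO$ are contaminated.
This changes the rate by a constant factor.
For the lower bound, use the loss $(\ell(w,z)+\ell(w,z'))/2$.
The same argument covers $U$-statistics of any fixed degree.

\section{Conclusion}

For mean estimation, the costs of heavy tails and of outliers add.
For convex learning in high dimension they do not, and we have determined their joint cost as a function of
the sample size, the dimension, the number of outliers, the confidence level and the number of moments.
The hard losses are maxima of exponentially many affine functions.
They do not contradict the MoM bounds for classes of small complexity, but they show that convexity cannot replace that condition.
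Our algorithm uses the moment bound, and we have not studied adaptation to it.

\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{apx:lower}

\noindent\textbf{The construction.}
Set
\[
\pi=\frac\eps8,\qquad p=\min\Big\{\frac12,\frac{d\tau^2}{80n}\Big\},\qquad R=\lceil2^{20np+2}\rceil\le8e^{d\tau^2/4}.
\]
The hypotheses give $k\pi\le1/2$ and $d\ge\tau^{-2}\ge C_0k$.
Draw independent vectors $\xi_0,\dots,\xi_k,g_1,\dots,g_R$ with law $\mathcal N(0,I_d/d)$.
Given these, an observation from $P$ carries a visible label and has one of three types.
\begin{itemize}
\item For each $j\in\{1,\dots,k\}$, with probability $\pi$, it is a \emph{signal} with label $j$.
It shows $x=\rho\xi_0+\xi_j+\xi'$, where $\xi'\sim\mathcal N(0,I_d/d)$ is fresh.
Its loss is $-L\ip{x/|x|}{w}$, with $L=(k\pi)^{-1/q}/4$.
\item With probability $p$, it is a \emph{test}.
It shows a uniform subset $H$ of $\{1,\dots,R\}$ and the vectors $(g_h)_{h\in H}$.
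Its loss is $L\max_{h\in H}(\ip{g_h/|g_h|}{w}-\tau)_+$, with $L=p^{-1/q}/4$. An empty maximum is $0$.
\item Otherwise its loss is zero, and $L=0$.
\end{itemize}
The loss is a fixed function of the observation. Only $P$ depends on the hidden vectors.
Let $P^{(j)}$ be $P$ conditioned on the label not being $j$.
Both $P$ and $P^{(j)}$ satisfy Assumption~\ref{hyp:moment}, since $2\cdot4^{-q}/(1-\pi)\le1$.
All probabilities below include the draw of the hidden vectors.

Under each of these laws, the risk is a linear part, due to the signals, plus a nonnegative test part.
A minimizer $w^\circ$ of the linear part depends only on the $\xi_j$.
The spherical cap bound $\Pb\{\ip{g_h/|g_h|}{w^\circ}>\tau\}\le e^{-d\tau^2/2}$ \citep{ball97}
shows that the test part vanishes at $w^\circ$, except with probability $8e^{-d\tau^2/4}\le8a^{-3}$.
Hence, for each of these laws,
\begin{equation}\label{eq:split}
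\text{with probability at least }1-8a^{-3},\qquad \Ex=(\text{excess of the linear part})+(\text{test part}).
\end{equation}
Moreover, a fresh test contains any given index with probability $1/2$, so that
\begin{equation}\label{eq:pen}
\ip{g_h/|g_h|}{w}\ge2\tau\text{ for some }h\quad\Longrightarrow\quad
(\text{test part})(w)\ge p^\kappa\tau/8\ge\Psi(\tau)/640.
\end{equation}
We suppose that (i) fails, and prove (ii).

\medskip
\noindent\textbf{Step 1: the clean experiment.}
Consider a sample from $P$ without outliers, and let $\mathbf j$ be its vector of labels.
Given $\mathbf j$, the signal vectors $(x_i)$ are independent of the contents of the tests.
They are centered Gaussian, with covariance $\Gamma\otimes I_d/d$, where
\[
\Gamma_{ii'}=\rho^2+\one\{\mathbf j_i=\mathbf j_{i'}\}+\one\{i=i'\}.
\]
Call \emph{cluster} the set of positions of the signals with a given label.
We partition the signal positions into \emph{units}:
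a nonempty cluster of size at most $\nO$ is one unit, and a larger cluster is split into singletons.
For a unit $S$, let
\[
y_S=\sum_{i\in S}\sum_{i'}(\Gamma^{-1})_{ii'}\,x_{i'}.
\]
These vectors have three properties, conditionally on $\mathbf j$.

First, $y_S$ is a nondegenerate isotropic Gaussian vector, and its covariance with $x_i$ is $\one\{i\in S\}I_d/d$.
It is thus independent of the signals outside $S$.

Second, Gaussian regression gives
\begin{equation}\label{eq:trace}
\hat\xi_0:=\E[\xi_0\mid\mathcal S_n]=\rho\sum_Sy_S,
\end{equation}
and given $\mathcal S_n$, the vector $\xi_0-\hat\xi_0$ is centered with covariance at most $I_d/d$.

Third, the matrix $(\one_S^\top\Gamma^{-1}\one_{S'})_{S,S'}$ is at most the identity.
Indeed $\Gamma^{-1}\preceq\Gamma_0^{-1}$, where $\Gamma_0$ is block diagonal with one block $I+\one\one^\top$ per cluster.
For $v=\sum_Sc_S\one_S$, a small cluster $S$ contributes $c_S^2|S|/(1+|S|)$ to $v^\top\Gamma_0^{-1}v$,
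and a large one contributes at most the sum of its $c_{\{i\}}^2$.
Let $Y$ be the matrix with rows $y_S$.
The expected operator norm of an $m\times d$ standard Gaussian matrix is at most $\sqrt m+\sqrt d$ \citep{davidson01}.
It follows that $\E[\|Y\|\mid\mathbf j]\le2$ when there are at most $d$ units.

Let $N(\mathbf j)$ be the number of clusters of size at least $\nO$. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(a)] there are at most $2k$ units, and $n\pi N(\mathbf j)\le k$;
\item[(b)] $\|Y\|\le40$;
\item[(c)] some index $h\le R$ belongs to no test of the sample;
\item[(d)] $\ip{\hat\xi_0}{\hat w}\ge1/2$.
\end{enumerate}
This event depends only on the sample and on the random bits of $\hat w$. We claim that $\Pb(\mathcal G)\ge1/2$.

We have $n\pi\,\Pb\{\mathrm{Bin}(n,\pi)\ge\nO\}\le(\nO/8)(e/8)^{\nO}\le0.05$.
So both $n\pi N(\mathbf j)$ and the number of signals in large clusters have expectation at most $0.05k$,
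and (a) fails with probability at most $0.1$.
By Markov's inequality, (a) holds and (b) fails with probability at most $0.05$.
There are more than $20np$ tests with probability at most $0.05$.
Otherwise (c) fails with probability at most $\exp(-R\,2^{-20np})\le0.02$.

For (d), write the linear part of the risk as $-G\ip{v}{w}$, where $\varsigma=\sqrt{2+\rho^2}\le2$,
\[
G=\frac{\rho\,(k\pi)^\kappa}{4\varsigma}\ge\frac{\rho\,(k\eps)^\kappa}{64},\qquad
v=\frac\varsigma\rho\,\E\Big[\frac x{|x|}\ \Big|\ \xi_0,\dots,\xi_k\Big],
\]
and $x$ is a signal with uniform label.
If $g\sim\mathcal N(0,I_d/d)$, then $\E\big|1-|g|\big|\le\E\big|1-|g|^2\big|\le\sqrt{2/d}$.
Applying this to $g=x/\varsigma$, and using $\E|k^{-1}\sum_{j\ge1}\xi_j|\le k^{-1/2}$, we get
$\E|v-\xi_0|\le(\sqrt{6/d}+k^{-1/2})/\rho$. The variable
\[
X=2|v-\xi_0|+\big|1-|\xi_0|\big|+|\ip{\xi_0-\hat\xi_0}{\hat w}|
\]
therefore satisfies $\E X\le3/\sqrt a$, so $X\le1/4$ with probability at least $0.98$.
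By \eqref{eq:split} and the failure of (i), we have $\ip{v}{\hat w}\ge|v|-1/10$ with probability at least $0.89$.
On both events, $\ip{\hat\xi_0}{\hat w}\ge9/10-X\ge1/2$.
The failure probabilities sum to at most $0.35$, which proves the claim.

\medskip
\noindent\textbf{Step 2: many units are exposed.}
Call a unit \emph{exposed} if $\ip{y_S}{\hat w}>1/(8k\rho)$.
On $\mathcal G$, \eqref{eq:trace} gives $\sum_S\ip{y_S}{\hat w}\ge1/(2\rho)$,
and the units that are not exposed contribute at most $1/(4\rho)$.
Also $\sum_S\ip{y_S}{\hat w}^2\le1600$.
By the Cauchy--Schwarz inequality, at least $1/(25600\rho^2)$ units are exposed.
Since $|y_S|\le40$, each of them satisfies $\ip{y_S/|y_S|}{\hat w}\ge2\tau$.

\medskip
\noindent\textbf{Step 3: two contaminations.}
Each scheme first produces a label vector $\mathbf j$ and a unit $S$ of it, without looking at anything but labels.

\emph{Scheme 1.}
Choose $j$ uniformly in $\{1,\dots,k\}$, and draw the inliers from $P^{(j)}$.
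Independently, put each position in $S$ with probability $\pi$, and give label $j$ to these positions.
Proceed only if $1\le|S|\le\nO$.
Writing $\Pb(\mathbf j)$ for the clean law of the labels,
each pair $(\mathbf j,S)$ in which $S$ is a small cluster is produced with probability $\Pb(\mathbf j)/k$.

\emph{Scheme 2.}
Draw the inliers from $P$, and independently choose a uniform position $i$.
Give it a label chosen uniformly among the signal labels that occur at least $\nO$ times at the other positions, and let $S=\{i\}$.
Proceed only if such a label exists.
If $i$ lies in a large cluster of $\mathbf j$, the number of available labels was $N(\mathbf j)$.
So $(\mathbf j,\{i\})$ is produced with probability $\Pb(\mathbf j)/(n\pi N(\mathbf j))$, which is at least $\Pb(\mathbf j)/k$ under (a).

In both schemes, let $h$ be the first index that belongs to no test outside $S$. Proceed only if it exists.
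The outliers $(x_i)_{i\in S}$ are drawn from their conditional law in the clean experiment, given $\mathbf j$, the other signals, and
\[
y_S=(\one_S^\top\Gamma^{-1}\one_S)^{1/2}\,g_h.
\]
Whenever a scheme does not proceed, the sample is left unchanged.

Given $(\mathbf j,S)$, the observations outside $S$ have the same law as in the clean experiment given $\mathbf j$.
Given also these observations, $g_h$ has law $\mathcal N(0,I_d/d)$, because it has not been shown.
By the first property of $y_S$, the whole contaminated sample therefore has, on event (c), the law of the clean sample given $\mathbf j$.
In addition, $y_S/|y_S|=g_h/|g_h|$.

Let $p_1,p_2$ be the probabilities, in the two schemes, that $\ip{g_h/|g_h|}{\hat w}\ge2\tau$ for some $h$.
Summing over $(\mathbf j,S)$ and using Step~2, we obtain
\[
p_1+p_2\ \ge\ \frac1k\,\E\big[\one_{\mathcal G}\cdot\#\{\text{exposed units}\}\big]\ \ge\ \frac1{51200\,a},
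\]
where the expectation refers to the clean experiment.
By \eqref{eq:split} and \eqref{eq:pen}, in one of the schemes $\Ex(\hat w)\ge\Psi(\tau)/640$ with probability at least
$1/(102400\,a)-8a^{-3}>1/(C_0a)$.
The same then holds for some fixed value of the hidden vectors and of $j$. This proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

We first collect known properties of Gibbs measures \citep[see][]{kalai06,gopi22}.
Part (d) is the stability argument of \citet{bousquet02}, for sampling without replacement.
We write $\mathsf W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{lem:gibbs}
Let $U,U'$ be convex Lipschitz functions.
\begin{enumerate}
\item[(a)] If $f$ is $\beta$-Lipschitz, its variance under $\gamma[U]$ is at most $\beta^2/d$.
\item[(b)] If $U'-U$ is $\beta$-Lipschitz, then $\mathsf W_2(\gamma[U'],\gamma[U])\le2\beta/\lambda$ and
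$\KL(\gamma[U']\,\|\,\gamma[U])\le2d\beta^2/\lambda^2$.
\item[(c)] $\gamma[U]U\le\min_\W U+3\lambda/2$.
\item[(d)] Let $h_1,\dots,h_n$ be convex, with Lipschitz constants $\beta_i$, and let $\bar h$ be their average.
Let $h_J$ be their average over a uniform subset $J$ of size $m<n$. Then
\[
\E\big[\gamma[U+h_J](\bar h-h_J)\big]\le\frac4{\lambda m}\cdot\frac1n\sum_i\beta_i^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\mu=\gamma[U]$ is $d$-strongly log-concave on a convex set.
It thus satisfies the Poincar\'e inequality, which gives (a),
and the transport inequality $\mathsf W_2^2(\nu,\mu)\le2\KL(\nu\|\mu)/d$ for all $\nu$ \citep{bobkov00}.

(b) For $\nu=\gamma[U']$, we have
\[
\KL(\nu\|\mu)\le\KL(\nu\|\mu)+\KL(\mu\|\nu)=\frac d\lambda(\mu-\nu)(U'-U)\le\frac{d\beta}\lambda\,\mathsf W_2(\nu,\mu).
\]
Combining this with the transport inequality gives both bounds.

(c) Let $\Phi=dU/\lambda+d|\cdot|^2/2$, shifted so that $\min_\W\Phi=0$.
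Contracting $\W$ by a factor $\theta\in(0,1)$ towards the minimizer gives $\int_\W e^{-\Phi}\ge\theta^d\int_\W e^{-\theta\Phi}$.
By Jensen's inequality, $(1-\theta)\mu\Phi\le d\log(1/\theta)$.
Letting $\theta\to1$ gives $\mu\Phi\le d$, whence (c).

(d) Let $\nu_J=\gamma[U+h_J]$. Choose $i\in J$ and $j\notin J$ uniformly, and let $J'$ be $J$ with $i$ replaced by $j$.
Since $(J',j)$ has the law of $(J,i)$, the left side equals $\frac{n-m}n\E[(\nu_J-\nu_{J'})h_j]$.
By (b), this is at most $2\E[\beta_j(\beta_i+\beta_j)]/(\lambda m)$.
Each of $i$ and $j$ is uniform on $\{1,\dots,n\}$, and the claim follows.
\end{proof}

\noindent\textbf{Notation and parameters.}
Let $\bar L=L\one\{L\le M\}$, so that $f_z$ is $\bar L(z)$-Lipschitz, and let $V^2=\E[\bar L^2]\le M^{(2-q)_+}$.
If $q\ge2$, then $t/n\le\lambda^2$ and $M\le1/\lambda$. If $q\le2$, then $t/n\le M^{-q}$.
In both cases, since $\lambda=M^{1-q}$,
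\begin{equation}\label{eq:par}
\frac{V^2t}n\le\lambda^2,\qquad\frac{Mt}n\le\lambda,\qquad n^{-\kappa}\le\lambda,\qquad
\eps M=u\lambda\le\lambda,\qquad\eps T=r\lambda .
\end{equation}
In particular $n\ge16$ and $|J|\ge n/5$.
If $T<M$, then $\nO\ge1$ and $u\le\delta$, so $\delta/\eps\ge M^q\ge16$ and
\begin{equation}\label{eq:block}
\delta/(16\eps)\le B\le\delta/(8\eps)\le n/8 .
\end{equation}
Let $F=\E[f_Z]$, let $w^*$ minimize $F$ on $\W$, and set $\phi_\nu(z)=\nu f_z-f_z(w^*)$.
Thus $P\phi_\nu=\nu F-F(w^*)\ge0$ and $|\phi_\nu|\le2\bar L$.

We use the following concentration fact twice.
Let $X$ be a function of at most $n$ independent draws from $P$,
which changes by at most $8(\bar L(z)+\bar L(z'))/n$ when one argument $z$ is replaced by $z'$.
The increments of its Doob martingale are bounded by $16M/n$, and have conditional variances at most $256V^2/n^2$.
Bernstein's inequality for martingales \citep{freedman75} and \eqref{eq:par} give
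\begin{equation}\label{eq:conc}
\Pb\{X>\E X+C\lambda\}\le\delta/16 .
\end{equation}

The next lemma is the main step.
It shows that a holdout set validates every Gibbs measure close to a fixed measure, even one chosen after seeing that set.

\begin{lemma}\label{lem:holdout}
Fix a probability measure $\mu$ on $\W$, and let $s=20r$.
Let $\mathcal M$ be the set of measures $\nu=\gamma[U]$ such that $\mathsf W_2(\nu,\mu)\le s$ and $\KL(\nu\|\mu)\le ds^2$.
Let $P_N$ be the empirical measure of $N\in[n/2,n]$ independent draws $X_1,\dots,X_N$ from $P$.
With probability at least $1-\delta/16$, every $\nu\in\mathcal M$ satisfies
\[
P\phi_\nu\le\tfrac83P_N\phi_\nu+C\big(\lambda+\Psi(r)\big).
\]
\end{lemma}

\begin{proof}
Let $D=\sup_{\nu\in\mathcal M}(P-2P_N)\phi_\nu$. We show that
\begin{equation}\label{eq:ED}
\E D\le\tfrac14\inf_{\nu\in\mathcal M}P\phi_\nu+C\big(\lambda+\Psi(r)\big).
\end{equation}
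By \eqref{eq:conc}, every $\nu\in\mathcal M$ then satisfies
$\frac34P\phi_\nu\le2P_N\phi_\nu+C(\lambda+\Psi(r))$ with the required probability.

If $s=0$, then $\mathcal M\subset\{\mu\}$ and $\E D\le0$. So let $s>0$, and put $I=ds^2$.
Both sides of \eqref{eq:ED} depend on $w^*$ only through $\min_\W F$, and are continuous under uniform approximation of the $f_z$.
After convolution with a smooth kernel of small support, we may thus assume that the $f_z$ are differentiable.

\smallskip
\emph{Symmetrization.}
Introduce a ghost sample, write $\phi'-2\phi=\frac32(\phi'-\phi)-\frac12(\phi'+\phi)$, and swap each pair at random, as in \citet{liang15}.
With independent Rademacher signs $\sigma_i$, this gives
\[
\E D\le\E\sup_{\nu\in\mathcal M}\Sigma(\phi_\nu),\qquad\text{where}\quad\Sigma(\phi)=\frac1N\sum_{i=1}^N(3\sigma_i-1)\phi(X_i).
\]

\emph{Reduction to $e^{O(I+1)}$ measures.}
Condition on the $X_i$. Let $\|\cdot\|_N$ be the norm of $L^2(P_N)$, and let $\zeta^2=P_N\bar L^2/d$.
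For $y\in\W$, write $\phi_y(z)=f_z(y)-f_z(w^*)$.
By Lemma~\ref{lem:gibbs}(a), $\int\|\phi_y-\phi_\nu\|_N^2\,\nu(\mathrm dy)\le\zeta^2$.
So the set $E_\nu=\{y:\|\phi_y-\phi_\nu\|_N\le\sqrt2\zeta\}$ has $\nu(E_\nu)\ge1/2$.
Since $\KL(\nu\|\mu)\ge\nu(E_\nu)\log(1/\mu(E_\nu))-\log2$, we get $\mu(E_\nu)\ge e^{-2I}/4$.

We now argue as in the proof of the dual Sudakov inequality \citep{ledoux91}.
The sets $E_\nu$ and $E_{\nu'}$ are disjoint when $\|\phi_\nu-\phi_{\nu'}\|_N>3\zeta$.
A maximal family separated in this sense thus has $m\le4e^{2I}$ elements.
It yields a partition of $\mathcal M$ into $m$ cells of diameter at most $6\zeta$.
In cell $j$, choose $\nu_j$ that minimizes $P_N\phi_\nu$, up to an arbitrarily small error that we omit.
For $\nu$ in that cell, this choice gives
\begin{equation}\label{eq:cell}
\Sigma(\phi_\nu)\le\Sigma(\phi_{\nu_j})+\frac3N\sum_i\sigma_i(\phi_\nu-\phi_{\nu_j})(X_i).
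\end{equation}

We bound the last term by a PAC-Bayesian argument \citep{catoni07}. For $\theta>0$, let
\[
\psi_j(y)=\theta\sum_i\sigma_i(\phi_y-\phi_{\nu_j})(X_i)-\frac{\theta^2N}2\|\phi_y-\phi_{\nu_j}\|_N^2,
\qquad\Xi=\frac1m\sum_j\mu e^{\psi_j}.
\]
Then $\E_\sigma\Xi\le1$, so $\E_\sigma\log\Xi\le0$.
For $\nu$ in cell $j$, the variational formula for relative entropy gives $\nu\psi_j\le I+\log m+\log\Xi$.
Also $\int\|\phi_y-\phi_{\nu_j}\|_N^2\,\nu(\mathrm dy)\le37\zeta^2$.
The supremum of the last term of \eqref{eq:cell} therefore has conditional expectation at most
\[
3\inf_{\theta>0}\Big\{\frac{37}2\theta\zeta^2+\frac{3I+2}{\theta N}\Big\}\le C\sqrt{\frac{P_N\bar L^2}N},
\]
where we used $I\le400d$. By \eqref{eq:par}, we conclude that
\begin{equation}\label{eq:finite}
\E D\le\E\max_{j\le m}\Sigma(\phi_{\nu_j})+C\lambda .
\end{equation}

\emph{Use of convexity.}
Fix $\nu_0\in\mathcal M$ and $\Delta>P\phi_{\nu_0}$, both independent of the sample. For $x\in\W$, let
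\[
\tilde x=\arg\min_{w\in\W}\Big\{F(w)+\frac\Delta{8s^2}|w-x|^2\Big\}.
\]
Comparing with $w=x$ gives $\int|\tilde x-x|^2\,\nu_0(\mathrm dx)\le8s^2$.
First order optimality gives, for all $y\in\W$,
\begin{equation}\label{eq:prox}
\ip{\nabla F(\tilde x)}{y-\tilde x}\ \ge\ \frac\Delta{4s^2}\ip{x-\tilde x}{y-\tilde x}\ \ge\ -\frac\Delta{16s^2}|y-x|^2 .
\end{equation}
For $\nu\in\mathcal M$, let $\E_\nu$ denote expectation over an optimal coupling $(x,y)$ of $\nu_0$ and $\nu$.
Then $\E_\nu|y-x|^2\le4s^2$, and so $\E_\nu|y-\tilde x|^2\le25s^2$.
Write $\phi_\nu=\alpha+l_\nu+b_\nu$, where
\[
\alpha(z)=\int f_z(\tilde x)\,\nu_0(\mathrm dx)-f_z(w^*),\qquad
l_\nu(z)=\E_\nu\ip{\nabla f_z(\tilde x)}{y-\tilde x}.
\]
The remainder $b_\nu$ is an averaged Bregman divergence, so $0\le b_\nu\le10s\bar L$.
We treat the three parts in turn.

The first does not depend on $\nu$, and $\E\Sigma(\alpha)=-P\alpha\le0$.

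For the second, \eqref{eq:prox} gives $-Pl_\nu\le\Delta/4$.
Let $G_z$ be the map $x\mapsto\nabla f_z(\tilde x)$. It has norm at most $\bar L(z)$ in the Hilbert space $L^2(\nu_0;\R^d)$.
By the Cauchy--Schwarz inequality,
\[
\E\sup_\nu\Sigma(l_\nu)\le\frac\Delta4+5s\,\E\Big[3\Big\|\frac1N\sum_i\sigma_iG_{X_i}\Big\|+\|(P_N-P)G\|\Big]
\le\frac\Delta4+\frac{20sV}{\sqrt N}\le\frac\Delta4+C\lambda .
\]

For the third, if $0\le b_i\le\beta$ and $\theta=2/(9\beta)$, then $\E\exp(\theta\sum_i(3\sigma_i-1)b_i)\le1$.
The maximum of $m$ such sums thus has expectation at most $\frac92\beta\log m$.
Fix a level $v>0$, and apply this, conditionally on the sample, to the indices with $\bar L(X_i)\le v$.
For the other indices, use $(3\sigma_i-1)b_{\nu_j}(X_i)\le20s\bar L(X_i)$ and $\E[\bar L\one\{\bar L>v\}]\le v^{1-q}$. This gives
\[
\E\max_j\Sigma(b_{\nu_j})\le90\,sv\,\frac{I+1}N+20\,sv^{1-q}.
\]
Take $v=(N/(I+1))^{1/q}$. The left side is also at most $20s\,\E\bar L\le20s$. Hence it is at most
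\[
110\,s\min\Big\{1,\frac{ds^2+1}N\Big\}^\kappa\le C\big(\Psi(r)+n^{-\kappa}\big).
\]

Inserting the three bounds in \eqref{eq:finite}, and taking the infimum over $\nu_0$ and $\Delta$, proves \eqref{eq:ED}.
\end{proof}

We now prove the theorem. The law of $(J,\Bl)$ is invariant under permutations, so we may ignore the reordering in Assumption~\ref{hyp:out}.

\medskip
\noindent\textbf{Step 1: the selected candidate has a small score.}
Let $\hat V^2$ and $\hat V^2_{\mathrm{hi}}$ be the averages of $\bar L^2$ and $\bar L^2\one\{L>T\}$ over the observed sample.
An average of $n$ i.i.d.\ variables in $[0,b]$ exceeds twice its mean plus $bx/n$ with probability at most $e^{-x}$.
Since $\log(16/\delta)\le4t$, it holds with probability at least $1-\delta/8$:
\[
\hat V^2\le2V^2+4M^2t/n+\eps M^2,\qquad
\hat V_{\mathrm{hi}}^2\le2\E[\bar L^2\one\{L>T\}]+4M^2t/n+\eps M^2 .
\]
By \eqref{eq:par}, the first bound gives $\hat V^2/|J|\le C\lambda^2$.

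Suppose now that $T<M$. Then $\E[\bar L^2\one\{L>T\}]\le M^{2-q}\delta/u=\lambda^2\delta/\eps$.
Indeed, this moment is at most $T^{2-q}=M^{2-q}\delta/u$ if $q>2$, and at most $M^{2-q}$ if $q\le2$.
Using \eqref{eq:block}, $1/n\le\eps$ and $\eps M=u\lambda\le\delta\lambda$, we get
\[
\frac{\hat V_{\mathrm{hi}}^2}B\le16\Big(2\lambda^2+\frac{(4t+1)\eps^2M^2}\delta\Big)
\le16\big(2+(4t+1)\delta\big)\lambda^2\le C\lambda^2 .
\]

Condition on a sample that satisfies these bounds, and let $\nu=\gamma[U]$ be a candidate.
Since $\E U=\hat F$, Lemma~\ref{lem:gibbs}(c) gives $\E[\nu U]\le\min_\W\hat F+3\lambda/2$.
Apply Lemma~\ref{lem:gibbs}(d) to the light losses given $\Bl$, and to the heavy losses given $J$.
This gives $\E[\nu(\hat F-U)]\le C\lambda$.
The nonnegative variable $\nu\hat F-\min_\W\hat F$ is therefore at most $C\lambda$ with probability at least $3/4$.
By Hoeffding's inequality, at least $K/2$ candidates satisfy this, except with probability $e^{-K/8}\le\delta/8$.
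Overall, with probability at least $1-\delta/4$, every candidate kept by the algorithm satisfies
\begin{equation}\label{eq:score}
\nu\hat F-\min_\W\hat F\le C\lambda .
\end{equation}
Errors of size $\lambda$ in the scores only change $C$.

\medskip
\noindent\textbf{Step 2: the score of a candidate controls its risk.}
We show that a given candidate $\nu$ satisfies, with probability at least $1-\delta/4$ over the sample and $(J,\Bl)$,
\begin{equation}\label{eq:valid}
\nu F-F(w^*)\le6\big(\nu\hat F-\min_\W\hat F\big)+C\big(\lambda+\Psi(r)\big).
\end{equation}
Let $\mu$ be the candidate built from $Z_1^\circ,\dots,Z_n^\circ$ with the same $(J,\Bl)$.
By \eqref{eq:block}, $\Bl$ contains no outlier, except with probability $B\eps\le\delta/8$.
In that case, the potentials of $\nu$ and $\mu$ differ by a function with Lipschitz constant at most $2\nO T/|J|\le10r\lambda$.
By Lemma~\ref{lem:gibbs}(b), $\nu$ then belongs to the set $\mathcal M$ of Lemma~\ref{lem:holdout}.

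Given $(J,\Bl)$ and $(Z_i^\circ)_{i\in J\cup\Bl}$, the measure $\mu$ is fixed, and the other $N\ge n/2$ variables $Z_i^\circ$ are i.i.d.
We apply Lemma~\ref{lem:holdout} to them. It remains to compare $P_N\phi_\nu$ with the score. Let
\[
D'=\sup_{w\in\W}\frac1n\sum_{i\in J\cup\Bl}\big(f_{Z_i^\circ}(w^*)-f_{Z_i^\circ}(w)\big)\ge0 .
\]
To bound $\E D'$, we may again assume that the losses are differentiable.
Convexity and the optimality of $w^*$ then give
$D'\le\frac2n\big|\sum_{i\in J\cup\Bl}(\nabla f_{Z_i^\circ}(w^*)-\nabla F(w^*))\big|$.
So $\E[D'\mid J,\Bl]\le2V/\sqrt n$, and by \eqref{eq:conc}, $D'\le C\lambda$ except with probability $\delta/16$. Finally,
\[
\frac Nn\,P_N\phi_\nu\le\frac1n\sum_{i\le n}\phi_\nu(Z_i^\circ)+D'\le\nu\hat F-\min_\W\hat F+4\eps M+D' .
\]
The right side is nonnegative and $n/N\le2$. With Lemma~\ref{lem:holdout}, this proves \eqref{eq:valid}.

\medskip
\noindent\textbf{Step 3: selection.}
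Given everything that precedes the last draw, each candidate is selected with probability at most $2/K$.
So the selected one violates \eqref{eq:valid} with probability at most $(2/K)\cdot K\cdot\delta/4=\delta/2$.
With probability at least $1-3\delta/4$, it satisfies both \eqref{eq:score} and \eqref{eq:valid}.
Jensen's inequality then gives $F(\hat w)-F(w^*)\le C(\lambda+\Psi(r))$.
The function $\mathcal R-F$ has Lipschitz constant at most $\E[L\one\{L>M\}]\le\lambda$, so the same bound holds for $\Ex(\hat w)$.
Since $\mathcal R$ is $1$-Lipschitz, an error of size $\lambda$ in the mean adds at most $\lambda$.\qed

\subsection{Proof of Theorems~\ref{thm:two} and~\ref{thm:all}}\label{apx:rates}

\noindent\textbf{Upper bound.}
Since $\mathcal R$ is $1$-Lipschitz, $\Q\le2$.
Given $u_0\in(0,1]$, let $\lambda=\max\{(t/n)^{\kappa\wedge\frac12},(\eps/u_0)^\kappa\}$.
If $\lambda>1/16$, then $\Q\le32\lambda$.
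Otherwise $\eps\lambda^{-1/\kappa}\le u_0$, and Theorem~\ref{thm:upper} gives $\Q\le C(\lambda+\Psi(r_\delta(u_0)))$.
It remains to take the infimum over $u_0$.

\medskip
\noindent\textbf{Two-point lower bounds.}
We first check the classical bounds
\begin{equation}\label{eq:classic}
\Q\gtrsim\eps^\kappa+\min\{1,t/n\}^\kappa+\min\{1,t/n\}^{1/2}\qquad\text{for }\delta\le1/20 .
\end{equation}
Let $P_\pm$ give the loss $\pm p^{-1/q}w_1$ with probability $p$, and the zero loss otherwise.
The two excess risks are $p^\kappa(1\pm w_1)$, so at every $w$ one of them is at least $p^\kappa$.
For $p=\min\{1/2,t/(4n)\}$, all the losses in the sample vanish with probability at least $\sqrt\delta>2\delta$.
This gives the second term.

For the first, take $\pi=\eps/8$ and $p=\pi/(1-\pi)$.
Mark each position independently with probability $\pi$.
If at most $\nO$ are marked, put the loss of opposite sign there.
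Consider the i.i.d.\ law that gives each sign probability $\pi$, restricted to the samples where each sign occurs at most $\nO$ times.
This measure has mass at least $3/4$, and both contaminated laws dominate it.
Under one of them, the excess risk is thus at least $p^\kappa$ with probability at least $3/8$.

For the third, use the losses $\pm w_1$ with probabilities $(1\pm\theta)/2$, or the reverse, where $\theta^2=\min\{1/4,t/(8n)\}$.
The relative entropy between the two sample laws is at most $4n\theta^2\le t/2$.
The error probabilities of any test thus sum to at least $e^{-t/2}/2>2\delta$ \citep[Chapter~2]{tsybakov09}, and $\Q\ge\theta$.

\medskip
\noindent\textbf{The bound $\Q\gtrsim\Lambda$.}
Let $\delta\le\delta_0=1/(2C_0^2)$. We claim that there are universal $c_1,c_2>0$ such that, for all $u\in(0,1]$,
\begin{equation}\label{eq:claim}
(\eps/u)^\kappa\le c_1\Psi(r_\delta(u))\quad\Longrightarrow\quad\Q\ge c_2(\eps/u)^\kappa .
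\end{equation}
Assume the left side. Then $r=r_\delta(u)$ is positive. Set
\[
\rho=\min\{1,r/\delta\},\qquad a_0=\rho/r=\min\{1/r,1/\delta\}\ge1,\qquad
k=\Big\lceil\rho^{-2}\max\Big\{C_0,\frac{a_0}{2C_0}\Big\}\Big\rceil .
\]
Then $a=k\rho^2$ satisfies $C_0\le a\le1/(C_0\delta)$. Also $k\asymp1/(r\rho)$, so $\tau=1/(640k\rho)\asymp r$.
If $u>\delta$, then $r=u$ and $\rho=1$. If $u\le\delta$, then $q>2$ and $r=u\rho^{1/(q-1)}$. In both cases,
\[
\rho\,(k\eps)^\kappa\asymp\rho^{1/q}(\eps/r)^\kappa=(\eps/u)^\kappa .
\]
Since $\Psi(r)\le r\le\rho$, a small enough $c_1$ ensures $k\eps\le1$.

If $d\tau^2<12\log a$, then $dr^2\lesssim t$, and $\Psi(r)\lesssim\Q$ by \eqref{eq:classic}.
Otherwise Proposition~\ref{prop:lower} applies. Both probabilities in it exceed $\delta$, so
$\Q\gtrsim\min\{(\eps/u)^\kappa,\Psi(r)\}$.
In either case \eqref{eq:claim} follows.

Now choose $u$ such that $(\eps/u)^\kappa=C_1\Q$, with $C_1>1/c_2$.
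By \eqref{eq:classic}, $u\le1$ if the universal constant $C_1$ is large enough.
The conclusion of \eqref{eq:claim} fails for this $u$, so $\Psi(r_\delta(u))\le C_1\Q/c_1$. Hence $\Lambda\lesssim\Q$.

If $q\le2$ and $\delta_0<\delta\le1/20$, the choice $u=\delta$ gives $\Lambda\lesssim\eps^\kappa\lesssim\Q$ directly.

\medskip
\noindent\textbf{Explicit rates.}
Let $\beta$ be an increasing power function, and let $u_*>0$ solve $(\eps/u)^\kappa=\beta(u)$. Then
\[
\inf_{0<u\le1}\big\{(\eps/u)^\kappa+\beta(u)\big\}\asymp\eps^\kappa+(\eps/u_*)^\kappa .
\]
The function $\Psi(r)$ is the minimum of $r$ and $r^{1+2\kappa}(d/n)^\kappa$.
For $q>2$, $r_\delta(u)$ is the minimum of $u$ and $u(u/\delta)^{1/(q-2)}$.
So $\Psi\circ r_\delta$ is a minimum of four power functions, and solving for $u_*$ gives the first two rows of Table~\ref{tab}.
For $q\le2$, $\Lambda$ is the minimum of $(\eps/\delta)^\kappa$ and $\inf_{0<u\le1}\{(\eps/u)^\kappa+\Psi(u)\}$,
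which gives the first and last rows.
When $q=2$, the two crossing points are $u_*=\eps^{1/3}$ and $u_*=(\nO/d)^{1/5}$.
Therefore $\Lambda\asymp\sqrt{A\eps}$, which is Theorem~\ref{thm:two}.\qed

\end{document}
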